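# Feel-Good Thompson Sampling with Hidden Variances, and the Price of Hiding Them

Claude

*Autonomous unpublished manuscript*

## Abstract

For contextual bandits with a general class of reward functions, existing variance-dependent regret bounds either require the noise level to be announced before each action or pay the eluder dimension in the leading term. We determine what the announcement is worth. Let $\Lambda$ be the sum over steps of the largest reward variance, $d$ the generalized eluder dimension of the class $\mathcal F$, and $\mathrm{dc}$ its decoupling coefficient at a single context, which is at most the number of actions.

We present `FGTS-HV`, a Feel-Good Thompson sampling algorithm that receives no information about the variances and has regret $\tilde{\mathcal O}(\sqrt{\mathrm{dc}\cdot\Lambda\log|\mathcal F|}+d\log|\mathcal F|)$ on arbitrary action sets. This answers questions of Jia et al. (2024) and of Li and Gu (2025).

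We then show that hiding the variances can have a polynomial cost. Let $\mathrm{dec}\le\mathrm{dc}$ be the constant in the decision-estimation coefficient. For large $\Lambda$, up to logarithmic factors and the dependence on $\log|\mathcal F|$, the minimax regret is $\sqrt{\mathrm{dec}\cdot\Lambda}$ with revealed variances and $\sqrt{\min\{\mathrm{dc},\sqrt{\mathrm{dec}\cdot d}\}\cdot\Lambda}$ with hidden variances.

## 1 Introduction

A contextual bandit with little noise should be easier than a noisy one. Variance-dependent regret bounds express this by replacing the horizon $T$ with the total variance $\Lambda$. For linear rewards in dimension $d$, regret $\tilde{\mathcal O}(d\sqrt\Lambda+d)$ is attainable whether the variances are known (Zhou and Gu, 2022) or not (Zhao et al., 2023).

For a general class $\mathcal F$, the known guarantees differ sharply between the two cases. With $A$ actions and the variance revealed before each action, Jia et al. (2024) obtained regret $\tilde{\mathcal O}(\sqrt{A\Lambda\log|\mathcal F|}+d\log|\mathcal F|)$, where $d$ is now the eluder dimension. Without the announcement, their leading term and that of Pacchiano (2025) is $d\sqrt{\Lambda\log|\mathcal F|}$. The difference matters because $d$ can be as large as $|\mathcal F|-1$ with only two actions. Jia et al. (2024) left open whether the announcement can be removed.

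Feel-Good Thompson sampling (FGTS) shows the same divide. Its cumulative form, Type A, has regret governed by a decoupling coefficient at a single context (Zhang, 2022). This coefficient can be small even when the action set is infinite and the eluder dimension is large. Li and Gu (2025) explained why the existing analysis of Type A does not give variance-dependent bounds. They used the current-step form, Type B, which pays a sequential coefficient of eluder type, and their algorithm needs the noise level before acting. They asked whether FGTS can work without it. This leads to the following question:

> *Can an agent that is never told the variances keep the eluder dimension out of the leading term, and how much does it lose against an agent that is told?*

We answer both parts. Our contributions are listed below and compared with earlier work in Table 1.

1. We propose `FGTS-HV`, a **Type A algorithm that knows neither the variances nor their sum**. Its regret is $\tilde{\mathcal O}(\sqrt{\mathrm{dc}\cdot\Lambda\log|\mathcal F|}+d\log|\mathcal F|)$. For finite action sets this is the bound sought by Jia et al. (2024). If the adversary also adds variance in response to the action, only the added part is multiplied by $d$.
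2. We give bounds in terms of the decision-estimation coefficient, which also accounts for informative actions that Thompson sampling never plays. The factor multiplying $\Lambda$ is $\mathrm{dec}$ when variances are revealed, and at most the **geometric mean** $\sqrt{\mathrm{dec}\cdot d}$ when they are hidden.
3. We prove a **matching lower bound** for both hidden-variance results. Hiding the variances can therefore multiply the regret by $(d/\mathrm{dec})^{1/4}$, and this is the worst case.

**Notation.** We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. The notations $\tilde{\mathcal O}$ and $\tilde\Theta$ hide logarithms of $T$ and $1/\delta$. We let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a distribution $\pi$ on actions, $\|h\|_\pi^2=\mathbb E_{a\sim\pi}h(a)^2$. Inside a minimum, a positive number divided by zero is $+\infty$.

**Table 1.** Regret up to logarithmic factors, with $L\approx\log|\mathcal F|$. Here $\Lambda_\circ\le\Lambda$ is the total variance of the played actions. `FGTS-VA` uses subgaussian parameters in place of variances.

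| Algorithm | Regret | Variances |
|---|---|---|
| `FGTS` (Zhang, 2022) | $\sqrt{\mathrm{dc}\cdot TL}$ | Not used |
| `FGTS-VA` (Li and Gu, 2025) | $\sqrt{d\Lambda L}+d$ | Revealed |
| `VarCB` (Jia et al., 2024) | $\sqrt{A\Lambda L}+dL$ | Revealed |
| Jia et al. (2024); Pacchiano (2025) | $d\sqrt{\Lambda_\circ L}+dL$ | Hidden |
| **`FGTS-HV` (Theorem 5.1)** | $\sqrt{\min\{\mathrm{dc}\cdot\Lambda,\ d\Lambda_\circ\}L}+dL$ | Hidden |
| **Theorem 5.5(a)** | $\sqrt{\mathrm{dec}\cdot\Lambda L}+d^2L$ | Revealed, budget known |
| **Theorem 5.5(b)** | $(\mathrm{dec}\cdot d)^{1/4}\sqrt{\Lambda L}+d^{3/2}L$ | Hidden, budget known |
| **Lower bound (Theorem 5.6)** | $\sqrt{\min\{\mathrm{dc},\sqrt{\mathrm{dec}\cdot d}\}\Lambda}$ | Hidden, budget known |

## 2 Related Work

**Variance-aware algorithms.** The closest work is Jia et al. (2024). They distinguish a weak adversary, which sets the variance before the action, from a strong one, which sets it afterwards. Building on constructions of Wei et al. (2020), they prove the respective lower bounds
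$$\Omega\big(\sqrt{\min\{A,d\}\Lambda}+\min\{d,\sqrt{AT}\}\big)\qquad\text{and}\qquad\Omega\big(\min\{\sqrt{d\Lambda_\circ}+d,\sqrt{AT}\}\big).\tag{2.1}$$
They match the first when the variance is revealed in advance, or when it is binary and revealed afterwards. We borrow their idea of playing a plausible action on which the surviving functions disagree.

Wang et al. (2024) obtain variance-dependent bounds when the class models the whole reward distribution. Ye et al. (2025) treat heavy tails, and Zhao et al. (2026) go below the total variance for linear bandits with a fixed action set.

**Feel-Good Thompson sampling.** Zhang (2022) introduced Type A and the decoupling coefficient used here. Type B comes from Dann et al. (2021), and the two names come from Li and Gu (2025). Li et al. (2026) prove high-probability bounds for both types without variance dependence. Xu et al. (2023) give a variance-adaptive Thompson sampling algorithm for linear bandits.

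**Information-based exploration and testing.** Russo and Van Roy (2018) showed that Thompson sampling can be suboptimal when a bad action is informative. The decision-estimation coefficient of Foster et al. (2021) captures this effect.

Our choice of likelihood weights is related to defensive forecasting (Vovk et al., 2005) and online multicalibration (Gupta et al., 2022). Appendix C combines pairwise testing (Birgé, 2006), bounded influence functions (Catoni, 2012) and the multiplicative update of Cesa-Bianchi et al. (2007).

## 3 Preliminaries

### 3.1 Contextual Bandits

The agent knows the horizon $T\ge2$ and a finite class $\mathcal F$ of $[0,1]$-valued functions that contains the true mean reward $f_*$.

In step $t$, an adaptive adversary chooses a context $x_t$, with action set $\mathcal A_t=\mathcal A(x_t)$. For each $a\in\mathcal A_t$ it also chooses a reward distribution on $[0,1]$ with mean $f_*(x_t,a)$ and variance $\sigma_t^2(a)$. The agent sees $x_t$, selects $a_t$, and observes $r_t=f_*(z_t)+\epsilon_t$, where $z_t=(x_t,a_t)$.

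Action sets may be infinite. We assume that $\{(f(x,a))_{f\in\mathcal F}:a\in\mathcal A(x)\}$ is closed, so the maxima over actions used below are attained. When the context is clear we write $f(a)$ for $f(x,a)$. We fix a maximizer $a_f$ of $f$ and set
$$\mathrm{Gap}_f(a)=f(a_f)-f(a),\qquad \mathrm{Gap}_f(\pi)=\mathbb E_{a\sim\pi}\mathrm{Gap}_f(a),\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\mathrm{Gap}_{f_*}(a_t).$$

A quantity is *predictable* if it is determined before the agent randomizes in step $t$. We write $\mathbb E_t$ for the conditional expectation at that moment.

**Revealed and hidden variances.** Let $\bar\sigma_t\in[0,1]$ be a predictable upper bound on $\sup_a\sigma_t(a)$. Define
$$\Lambda=\sum_{t=1}^T\bar\sigma_t^2,\qquad\Lambda_\circ=\sum_{t=1}^T\sigma_t^2(a_t).$$
These are the totals for the weak and the strong adversary. The variances are *revealed* if the agent sees $\bar\sigma_t$ together with $x_t$, and *hidden* if it sees only contexts and rewards.

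### 3.2 Complexity Measures

The first two measures concern one context at a time.

**Definition 3.1 (Decoupling coefficient; Zhang, 2022).** For a context $x$, let $\mathrm{dc}(x)$ be the smallest number that is at least $1$ and satisfies
$$\mathbb E_{f\sim p}[f(a_f)-g(a_f)]\le\frac{\mathrm{dc}(x)}{4\gamma}+\gamma\,\mathbb E_{f\sim p}\|f-g\|_\pi^2$$
for all distributions $p$ on $\mathcal F$, all $g\in\mathcal F$ and all $\gamma>0$. Here $\pi$ is the law of $a_f$ under $p$. We write $\mathrm{dc}_t=\mathrm{dc}(x_t)$ and $\mathrm{dc}=\sup_x\mathrm{dc}(x)$.

Zhang (2022) showed that $\mathrm{dc}(x)\le k$ if $f(x,a)=\langle\theta_f(x),\phi(x,a)\rangle$ with $\phi(x,a)\in\mathbb R^k$, however $\theta_f$ depends on $x$. Only greedy actions appear in the definition, so $\mathrm{dc}(x)$ is also at most the number of distinct actions $a_f$.

**Definition 3.2 (Decision-estimation constant; Foster et al., 2021).** Let $\mathrm{dec}$ be the smallest number that is at least $1$ and has the following property. For every context $x$, every $\bar f:\mathcal A(x)\to[0,1]$ and every $\gamma>0$, some distribution $\xi$ on $\mathcal A(x)$ satisfies
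$$\mathrm{Gap}_g(\xi)\le\frac{\mathrm{dec}}{\gamma}+\gamma\|g-\bar f\|_\xi^2\qquad\text{for all }g\in\mathcal F.$$

The standard minimax argument with posterior sampling gives $\mathrm{dec}\le\mathrm{dc}$. Our proofs do not use this inequality. The third measure is sequential.

**Definition 3.3 (Generalized eluder dimension; Agarwal et al., 2023).** Let $d$ be the maximum of $1$ and
$$\sup\ \sum_{t=1}^n\min\bigg\{1,\ \max_{f,g\in\mathcal F}\frac{\beta_t(f(z_t)-g(z_t))^2}{1+\sum_{s<t}\beta_s(f(z_s)-g(z_s))^2}\bigg\}.$$
The supremum is over $n\le T$, context-action pairs $z_t$ and weights $\beta_t\in(0,T^3]$.

Lemma A.1 shows that $d\lesssim1+d_{\mathrm{elu}}\log^3T$, where $d_{\mathrm{elu}}$ is the usual eluder dimension at scale $T^{-2}$. All three measures are determined by $\mathcal F$ and $T$, so the agent may use them.

## 4 Feel-Good Thompson Sampling with Hidden Variances

Fix $\delta\in(0,1)$ and set
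$$L=\log(9|\mathcal F|^2T/\delta),\qquad c=1/256.$$
The algorithm runs in epochs, each with its own parameter $\lambda$. In this section, sums over $s$ include only steps of the current epoch.

**Version space.** Each epoch starts with $\mathcal F_t=\mathcal F$. With the weights $\eta_s$ specified below, define
$$\mathcal L_t(f)=\sum_{s\le t}\eta_s(r_s-f(z_s))^2,\qquad\mathcal F_{t+1}=\Big\{f\in\mathcal F_t:\mathcal L_t(f)\le\min_{g\in\mathcal F_t}\mathcal L_t(g)+41L\Big\}.\tag{4.1}$$
The width of an action and the set of plausible actions are
$$w_t(a)=\max_{f,g\in\mathcal F_t}(f(a)-g(a)),\qquad\mathcal B_t=\Big\{a\in\mathcal A_t:\min_{f\in\mathcal F_t}\mathrm{Gap}_f(a)\le w_t(a)\Big\}.$$
Note that $a_f\in\mathcal B_t$ for every $f\in\mathcal F_t$. Let $b_t$ maximize $w_t(a)$ over $\mathcal B_t$, and put $w_t=w_t(b_t)$.

**Posterior distribution.** We restrict the Type A posterior to the version space:
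$$p_t(f)\propto\mathbb 1[f\in\mathcal F_t]\exp\bigg(\sum_{s<t}\Big[-\eta_s(r_s-f(z_s))^2+\lambda\max_{a\in\mathcal A_s}f(x_s,a)\Big]\bigg).\tag{4.2}$$
Let $\pi_t$ be the law of $a_f$ for $f\sim p_t$.

**Noise tests.** The weights are chosen using a family of tests indexed by $\mathcal I=\mathcal F^2\cup\mathcal F$:
$$h_{t,(f,g)}(a)=\mathbb 1[f,g\in\mathcal F_t]\,(f(a)-g(a))^2,\qquad h_{t,g}(a)=\mathbb 1[g\in\mathcal F_t]\,\mathbb E_{f\sim p_t}(f(a)-g(a))^2.$$
Let $e_s=\min_{f\in\mathcal F_s}|r_s-f(z_s)|$ be the observed residual, and define
$$\nu_t(i)\propto\exp\Big(\sum_{s<t}(\eta_s^2e_s^2-c\eta_s)h_{s,i}(a_s)\Big),\qquad v_t(a)=\mathbb E_{i\sim\nu_t}h_{t,i}(a),\qquad u_t=\mathbb E_{a\sim\pi_t}v_t(a).\tag{4.3}$$
Thus $\nu_t$ concentrates on the comparisons that have received much noise relative to their signal.

**Actions and weights.** Put $q_t=\mathrm{dc}_t/d$ if $\mathrm{dc}_t\le d/2$, and $q_t=1$ otherwise. With probability $q_t$ the step is a *probe*:
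$$a_t=b_t,\qquad\eta_t=\min\bigg\{\frac{c}{w_t+1/T},\ \lambda\sqrt{\frac{d}{v_t(b_t)}}\bigg\}.\tag{4.4}$$
Otherwise the agent samples from a slightly tilted version of $\pi_t$ and corrects the weight for the tilt:
$$a_t\sim\mu_t,\qquad\mu_t(a)=\pi_t(a)\Big(1-q_t+q_t\frac{v_t(a)}{u_t}\Big),\qquad\eta_t=\bar\eta_t\frac{\pi_t(a_t)}{\mu_t(a_t)},\tag{4.5}$$
where
$$\bar\eta_t=\min\bigg\{\frac{c}{w_t+1/T},\ \lambda\sqrt{\frac{\mathrm{dc}_t}{u_t}}\bigg\}.$$
If $u_t=0$, we take $\mu_t=\pi_t$.

**Algorithm 1 (`FGTS-HV`).** Start the first epoch with $\lambda=1/(2d)$. For $t=1,\dots,T$:

1. Receive $x_t$ and compute $b_t$, $w_t$, $p_t$, $v_t$ and $q_t$.
2. With probability $q_t$ choose $(a_t,\eta_t)$ by (4.4). Otherwise use (4.5).
3. Observe $r_t$ and update (4.1)–(4.3).
4. If $\sum_{s\le t}\eta_s^2e_s^2v_s(a_s)>L$, halve $\lambda$ and start a new epoch.

## 5 Main Results

**Theorem 5.1.** Let $\rho_t\in[0,1]$ be any predictable sequence, unknown to the agent. With probability at least $1-\delta$, `FGTS-HV` satisfies
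$$\mathrm{Regret}(T)\lesssim\sqrt{L\sum_{t=1}^T\Big[\min\{\mathrm{dc}_t,d\}\,\rho_t^2+d\,\big(\sigma_t^2(a_t)-\rho_t^2\big)_+\Big]}+dL.$$
In particular, $\rho_t=\bar\sigma_t$ gives $\mathrm{Regret}(T)\lesssim\sqrt{\min\{\mathrm{dc},d\}\Lambda L}+dL$.

The proof is in Appendix B.

**Remark 5.2.** With at most $A$ actions, the regret is
$$\tilde{\mathcal O}\Big(\sqrt{\min\{A,d_{\mathrm{elu}}\}\Lambda\log|\mathcal F|}+d_{\mathrm{elu}}\log|\mathcal F|\Big).$$
When $d_{\mathrm{elu}}\le\sqrt{AT}$, this matches the first bound in (2.1) up to logarithms of $T$ and $|\mathcal F|$. That lower bound holds even with revealed variances. For infinite action sets with $k$-dimensional action features and nonlinear dependence on the context, $A$ is replaced by $k$.

**Remark 5.3.** The sequence $\rho_t$ splits the variance into a part fixed before the action and an excess that may react to it. The choice $\rho_t=0$ gives $\sqrt{d\Lambda_\circ L}+dL$, which has the dependence on $d$ of the second bound in (2.1). One algorithm therefore handles both adversaries and any mixture of them.

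**Remark 5.4.** Theorem 5.1 does not formally contain the theorem of Li and Gu (2025). They allow unbounded subgaussian noise, and their additive term has no factor $\log|\mathcal F|$. We assume bounded rewards and measure the noise by its actual variance.

It is natural to hope that a better exploration rule would replace $\mathrm{dc}$ by $\mathrm{dec}$. The next two theorems show that this is possible with revealed variances and impossible with hidden ones. In both, $\Lambda$ is a known budget, meaning that $\sum_t\bar\sigma_t^2\le\Lambda$ almost surely.

**Theorem 5.5.** Let $\Lambda\ge1$ and take $\delta=1/T$ in the definition of $L$. For every finite class there are algorithms with the following guarantees.

(a) With revealed variances, $\ \mathbb E[\mathrm{Regret}(T)]\lesssim\sqrt{\mathrm{dec}\cdot\Lambda L}+d^2L$.

(b) With hidden variances, $\ \mathbb E[\mathrm{Regret}(T)]\lesssim(\mathrm{dec}\cdot d)^{1/4}\sqrt{\Lambda L}+d^{3/2}L$.

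**Theorem 5.6.** Let $m,k\ge1$ be integers, $\Lambda\ge136mk^3$ and $T\ge\Lambda^2$. There is a class with
$$|\mathcal F|=mk^2+1,\qquad\mathrm{dec}\le m,\qquad\mathrm{dc}\le mk+1,\qquad d_{\mathrm{elu}}\le mk^2$$
such that every algorithm with hidden variances satisfies
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{\sqrt{mk\Lambda}}{240}$$
on some instance with budget $\Lambda$. The contexts are fixed in advance, and the reward distribution of each context-action pair does not change over time. For $k=1$, the bound also holds with revealed variances.

The proofs are in Appendices C and D. Together with Theorem 5.1, they determine the minimax rates.

**Corollary 5.7.** Let $m,D,N$ be positive integers with $2m\le D\le N$, and let $136N^4\le\Lambda\le\sqrt T$. Consider all classes with $|\mathcal F|\le T$, $\mathrm{dec}\le m$, $\mathrm{dc}\le D$ and $d_{\mathrm{elu}}\le N$. The largest minimax regret of such a class under budget $\Lambda$ is
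$$\tilde\Theta\big(\sqrt{m\Lambda}\big)\ \text{ with revealed variances},\qquad\tilde\Theta\Big(\sqrt{\min\{D,\sqrt{mN}\}\,\Lambda}\Big)\ \text{ with hidden variances}.$$

*Proof.* The upper bounds follow from Theorem 5.1 with $\delta=1/T$, Theorem 5.5 and Lemma A.1. All additive terms are $\tilde{\mathcal O}(\sqrt\Lambda)$ in this range. For the lower bounds, apply Theorem 5.6 with $k=1$ and with $k=\lfloor\min\{D/(2m),\sqrt{N/m}\}\rfloor$, respectively. ∎

**Remark 5.8.** The separation holds on a single class. Take $m=1$ and $k=\lfloor\sqrt N\rfloor$ in Theorem 5.6, with $\Lambda$ as in Corollary 5.7. The regret on this class is $\tilde{\mathcal O}(\sqrt\Lambda)$ with revealed variances and $\Omega(N^{1/4}\sqrt\Lambda)$ with hidden variances.

## 6 Overview of Proof

This section is informal. Complete proofs are in the appendices.

### 6.1 Technical Obstacles for Type A of FGTS

Decoupling bounds the regret of Type A by roughly
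$$\frac L\lambda+\lambda\,\mathrm{dc}\sum_t\frac1{\eta_t}.$$
The natural choice $\eta_t=\bar\sigma_t^{-2}$ meets two obstacles. First, $\bar\sigma_t$ is unavailable and can change arbitrarily between steps. Second, the analysis linearizes an exponential, which requires $\eta_t$ times the prediction error to be bounded. This second obstacle is the one identified by Li and Gu (2025, Section 6.1).

### 6.2 Highlight of Proof Techniques

**Technique 1: Weights that are correct in aggregate.** The analysis does not need $\eta_t\bar\sigma_t^2\lesssim1$ in each step. It only needs
$$\sum_t\eta_t^2\epsilon_t^2h_{t,i}(a_t)\le6c\sum_t\eta_th_{t,i}(a_t)+10L\qquad\text{for every test }i.$$
The update (4.3) enforces this until the restart condition is met. Since $\bar\eta_t$ is normalized before the action is drawn, the restart statistic grows by $\mathcal O(\lambda^2\mathrm{dc}_t\bar\sigma_t^2)$ per step on average. The same potential function also bounds $\sum_t1/\bar\eta_t$, apart from the cap involving $w_t$.

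**Technique 2: Rare probes.** On the version space, the cap $\eta_t\lesssim1/w_t$ makes linearization valid. It costs $\lambda\,\mathrm{dc}\sum_tw_t$. Probing at rate $q$ exposes the probes to only a $q$-fraction of the variance, so
$$q\sum_tw_t\lesssim\sqrt{dq\Lambda L}+dL.\tag{6.1}$$
Take $q=\mathrm{dc}/d$. Since $\lambda\le1/d$, the left side of (6.1) bounds both the cost of the probes and the cost of the cap. The right side is the desired regret.

**Technique 3: Normalized pairwise tests.** Informative but bad actions may have widths much larger than $w_t$. For them we use clipped tests, which control the sum of estimation errors $s_t$, without squares, by about $\sqrt{\Lambda L}$.

Allowing regret $qw_t$ for exploration in Definition 3.2 leaves an additional regret of
$$\min\Big\{w_t,\ \frac{\mathrm{dec}\cdot s_t^2}{qw_t}\Big\}\le s_t\sqrt{\mathrm{dec}/q}.$$
Balancing $\sqrt{\mathrm{dec}\cdot\Lambda L/q}$ against (6.1) gives the geometric mean.

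The lower bound uses the same tension. The informative actions are noisy at only one of $k$ contexts, and their noise consists of rare events. The agent must guard against this at all $k$ contexts, while the adversary pays for one.

## 7 Conclusion

Type A of FGTS can adapt to hidden variances while keeping the eluder dimension out of the leading term. When informative suboptimal actions make the problem easier, part of that gain is lost by hiding the variances, and Corollary 5.7 quantifies the loss.

Several questions remain. Our algorithms enumerate pairs of functions, so they are not efficient for large classes. Theorem 5.5 needs the budget, and its additive terms are not optimized. Theorem 5.6 uses variances that lie below $\bar\sigma_t$ for some actions, and we do not know whether the separation persists when all actions in a step have exactly the same variance.

## A Generalized Eluder Dimension

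Call $\Delta=f-g$, with $f,g\in\mathcal F$, a *difference*. A sequence $z_1,\dots,z_n$ is an eluder sequence at level $\alpha$ if for each $i$ some difference $\Delta_i$ satisfies
$$|\Delta_i(z_i)|>\alpha\qquad\text{and}\qquad\sum_{j<i}\Delta_i(z_j)^2\le\alpha^2.$$
Let $d_{\mathrm{elu}}$ be the greatest length of an eluder sequence at any level $\alpha\ge T^{-2}$.

Comparisons like the following are known (Zhao et al., 2024). We include a proof, based on the counting argument of Russo and Van Roy (2013).

**Lemma A.1.** $d\lesssim1+d_{\mathrm{elu}}\log^3T$.

*Proof.* In Definition 3.3, let $\theta_t$ be the $t$-th summand and $\Delta_t$ a maximizing difference. Terms with $\beta_t\le1/T$ or $|\Delta_t(z_t)|\le T^{-2}$ are each at most $1/T$. Split the other indices into $\mathcal O(\log^2T)$ groups on which $\beta_t\in(B,2B]$ and $|\Delta_t(z_t)|\in(\alpha,2\alpha]$, with $\alpha\ge T^{-2}$.

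Fix a group and $\theta\in(0,1]$. If $\theta_t\ge\theta$, then the sum of $\Delta_t(z_s)^2$ over earlier indices in the group is at most $8\alpha^2/\theta$.

Take $\lfloor8/\theta\rfloor+1$ initially empty lists. In increasing order, append each such $t$ to a list on which $\sum_s\Delta_t(z_s)^2\le\alpha^2$. Such a list exists by the preceding bound. Each list is an eluder sequence, so at most $9d_{\mathrm{elu}}/\theta$ indices in the group have $\theta_t\ge\theta$.

The $j$-th largest summand in the group is therefore at most $9d_{\mathrm{elu}}/j$. Summing over $j$ and over the groups proves the lemma. ∎

**Lemma A.2.** If $d<T$, then every context has a nonempty set $S$ of at most $d$ actions such that every difference satisfies
$$\max_a\Delta(a)^2\le T^{-3}+\sum_{b\in S}\Delta(b)^2.$$

*Proof.* Start with $S=\varnothing$ and add a violating action as long as one exists. With all weights equal to $T^3$, each addition contributes $1$ to the sum in Definition 3.3. Since $d<T$, there are at most $d$ additions. If there are none, add any action. ∎

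## B Proof of Theorem 5.1

### B.1 Gaps and Weights

**Lemma B.1.** For all $f,g\in\mathcal F_t$:

1. $|f(a_f)-g(a_g)|\le w_t$;
2. $\mathrm{Gap}_g(a)\le2\,\mathrm{Gap}_f(a)+2w_t$ for every $a\in\mathcal A_t$;
3. $\mathrm{Gap}_g(a)\le3w_t$ for every $a\in\mathcal B_t$.

*Proof.* Since $a_f\in\mathcal B_t$, we have $f(a_f)-g(a_g)\le f(a_f)-g(a_f)\le w_t$. Part 1 follows by symmetry. Hence
$$\mathrm{Gap}_g(a)\le\mathrm{Gap}_f(a)+w_t+w_t(a).$$
If $a\in\mathcal B_t$, then $w_t(a)\le w_t$. Otherwise $w_t(a)<\mathrm{Gap}_f(a)$. This gives part 2. For part 3, choose $f$ with $\mathrm{Gap}_f(a)\le w_t(a)$. ∎

Appendix C uses the probes with a different rule in the other steps. We therefore call an algorithm *admissible* if it keeps the updates and epochs of Algorithm 1, probes by (4.4) with some predictable probability $q_t$, and chooses $\eta_t\ge0$ before seeing $r_t$ so that:

- **(W1)** $\eta_t=0$ unless $a_t\in\mathcal B_t$, and $\eta_tw_t\le2c$;
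- **(W2)** $\eta_t^2v_t(a_t)\le\lambda^2d$;
- **(W3)** $\mathbb E_t[\eta_t^2v_t(a_t)]\le2\lambda^2dq_t$.

Every test is at most $w_t^2$ on $\mathcal B_t$, and $w_t\le1$. Thus (W1) implies
$$\eta_th_{t,i}(a_t)\le2c,\qquad\eta_t^2h_{t,i}(a_t)\le4c^2,\tag{B.1}$$
and the same bounds hold for $v_t$.

**Lemma B.2.** `FGTS-HV` is admissible. If $q_t<1$, then every predictable function $h\ge0$ satisfies
$$\bar\eta_t\,\mathbb E_{\pi_t}h\le2\,\mathbb E_t[\eta_th(a_t)].\tag{B.2}$$

*Proof.* Probes satisfy (W1) and (W2) by definition, and they contribute at most $\lambda^2dq_t$ to (W3).

Other steps occur only if $q_t=\mathrm{dc}_t/d\le1/2$. Then $\pi_t/\mu_t\le1/(1-q_t)\le2$, which gives (W1). If $u_t=0$, then $v_t(a_t)=0$ in these steps. Otherwise $(x+y)^2\ge4xy$ gives
$$\eta_t^2v_t(a_t)=\frac{\bar\eta_t^2v_t(a_t)}{(1-q_t+q_tv_t(a_t)/u_t)^2}\le\frac{\bar\eta_t^2u_t}{4q_t(1-q_t)}\le\lambda^2d.$$
The contribution of these steps to (W3) is
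$$(1-q_t)\,\bar\eta_t^2\,\mathbb E_{\pi_t}\Big[\frac{\pi_t}{\mu_t}v_t\Big]\le\bar\eta_t^2u_t\le\lambda^2dq_t.$$
Their contribution to $\mathbb E_t[\eta_th(a_t)]$ is $(1-q_t)\bar\eta_t\mathbb E_{\pi_t}h$, which proves (B.2). ∎

### B.2 Version Spaces of an Admissible Algorithm

Unless stated otherwise, sums run over an initial segment of one epoch. For $i\in\mathcal I$, write
$$G_i=\sum_t\eta_th_{t,i}(a_t),\qquad N_i=\sum_t\eta_t^2\epsilon_t^2h_{t,i}(a_t).$$

**Lemma B.3.** We have $\sum_t\eta_tv_t(a_t)\le10L/c$. If $f_*\in\mathcal F_t$ throughout the segment, then $N_i\le6cG_i+10L$ for every $i$.

*Proof.* For $x,y\in[0,1/2]$,
$$e^{x-y}\le1+(x-y)+(x-y)^2\le1+2x-y/2.$$
By (B.1), this applies to $x=\eta_t^2e_t^2h_{t,i}(a_t)$ and $y=c\eta_th_{t,i}(a_t)$. So in step $t$ the log-normalizer of $\nu_t$ increases by at most
$$2\eta_t^2e_t^2v_t(a_t)-\frac c2\eta_tv_t(a_t).$$
It starts at $\log|\mathcal I|\le L$. The restart rule and (B.1) give $\sum_t\eta_t^2e_t^2v_t(a_t)\le2L$. Therefore, for every $i$,
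$$\sum_t\eta_t^2e_t^2h_{t,i}(a_t)-cG_i\le5L-\frac c2\sum_t\eta_tv_t(a_t).$$
For $i=(f,f)$ the left side is zero, which gives the first claim.

If $f_*\in\mathcal F_t$ and $\eta_t>0$, then $|\epsilon_t|\le e_t+w_t$. Using $\epsilon_t^2\le2e_t^2+2w_t^2$ and $\eta_tw_t^2\le2c$, we obtain $N_i\le2(cG_i+5L)+4cG_i$. ∎

**The good event.** In each epoch, apply Lemma E.1(a) to the $|\mathcal F|+1$ martingale difference sequences
$$2\eta_t\epsilon_t(f-f_*)(z_t)\,\mathbb 1[f,f_*\in\mathcal F_t]\quad(f\in\mathcal F),\qquad2\eta_t\epsilon_t\,\mathbb E_{f\sim p_t}(f-f_*)(z_t)\,\mathbb 1[f_*\in\mathcal F_t].$$
Their terms are at most $4c$ in absolute value. Their sums are thus at most $4N_{(f,f_*)}+L$ and, by Jensen's inequality, $4N_{f_*}+L$.

Apply Lemma E.1(b) to the three sequences
$$\eta_t^2\epsilon_t^2v_t(a_t),\qquad\eta_t^2\rho_t^2v_t(a_t),\qquad\mathrm{Gap}_{f_*}(a_t).$$
For the first of these we condition on $a_t$ and $\eta_t$ as well. Apply Lemma E.1(c) to
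$$\eta_th_{t,f_*}(a_t),\qquad\eta_tv_t(a_t),\qquad w_t\,\mathbb 1[t\text{ is a probe}].$$

Epochs begin at stopping times, and at most $T$ of them contain a step. All these inequalities therefore hold simultaneously with probability at least $1-T(|\mathcal F|+7)e^{-L}\ge1-\delta$. The rest of Appendix B works on this event.

**Lemma B.4.** The update (4.1) never removes $f_*$, and all $f,g\in\mathcal F_t$ satisfy
$$\sum_{s<t}\eta_s(f(z_s)-g(z_s))^2\le656L.$$

*Proof.* Suppose that $f_*\in\mathcal F_t$, and let $f\in\mathcal F_t$. The version spaces are nested, so the test $i=(f,f_*)$ has been active throughout the epoch. By Lemma B.3,
$$\mathcal L_t(f)-\mathcal L_t(f_*)=G_i-\sum_{s\le t}2\eta_s\epsilon_s(f-f_*)(z_s)\ge G_i-4N_i-L\ge\frac{G_i}2-41L.$$
Hence $f_*\in\mathcal F_{t+1}$. If also $f\in\mathcal F_{t+1}$, the left side is at most $41L$, so $G_i\le164L$. Induction and $(f-g)^2\le2(f-f_*)^2+2(g-f_*)^2$ finish the proof. ∎

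**Lemma B.5.** In each epoch, $\sum_tq_tw_t\lesssim L/\lambda$.

*Proof.* Let $P$ be the set of probes in the epoch, and let $W=\sum_{t\in P}w_t$. For $t\in P$ we have $0<\eta_t\le T$ and $\eta_tw_t^2\le1$. Definition 3.3 and Lemma B.4 give
$$\sum_{t\in P}\eta_tw_t^2\le(1+656L)\,d.$$
Considering the two cases in (4.4),
$$\frac1{\eta_t}\le\frac{w_t+1/T}{c}+\frac{\eta_tv_t(a_t)}{\lambda^2d}.$$
By the Cauchy–Schwarz inequality and Lemma B.3,
$$W^2\le\Big(\sum_{t\in P}\eta_tw_t^2\Big)\Big(\sum_{t\in P}\frac1{\eta_t}\Big)\lesssim dL(W+1)+\frac{L^2}{\lambda^2}.$$
Since $\lambda\le1/(2d)$, it follows that $W\lesssim L/\lambda$. Finally, Lemma E.1(c) gives $\sum_tq_tw_t\le2W+2L$. ∎

**Lemma B.6.** Let $\Gamma=d\sum_{t=1}^T\big[q_t\rho_t^2+(\sigma_t^2(a_t)-\rho_t^2)_+\big]$. The sum of $L/\lambda$ over all epochs is at most $4dL+12\sqrt{L\Gamma}$.

*Proof.* Consider an epoch that triggers a restart. Since $f_*\in\mathcal F_t$, we have $e_t\le|\epsilon_t|$. By (B.1) and Lemma E.1(b),
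$$L<\sum_t\eta_t^2\epsilon_t^2v_t(a_t)\le2\sum_t\eta_t^2\sigma_t^2(a_t)v_t(a_t)+4c^2L.$$
Now use $\sigma_t^2(a_t)\le\rho_t^2+(\sigma_t^2(a_t)-\rho_t^2)_+$. For the first part, Lemma E.1(b) and (W3) give
$$\sum_t\eta_t^2\rho_t^2v_t(a_t)\le4\lambda^2d\sum_tq_t\rho_t^2+4c^2L.$$
For the second part we use (W2). Together these give $L\le8\lambda^2\Gamma+12c^2L$, and hence $L/\lambda\le3\sqrt{L\Gamma}$.

The last epoch is either the first one or follows a restart. So it has $L/\lambda\le\max\{2dL,6\sqrt{L\Gamma}\}$. Summing the geometric sequence proves the lemma. ∎

### B.3 Regret Within an Epoch

**Lemma B.7.** The regret of `FGTS-HV` in each epoch is $\mathcal O(L/\lambda)$.

*Proof.* Write $G=G_{f_*}$, $N=N_{f_*}$ and $\mathrm{FG}_t(f)=f(a_f)-f_*(a_{f_*})$. Since $\mathrm{dc}_t\ge1$, we have $\lambda\le q_t$ in every step.

*Step 1: The normalizer.* With $\Delta_t(f)=(f-f_*)(z_t)$, define
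$$X_t(f)=-\eta_t\Delta_t(f)^2+2\eta_t\epsilon_t\Delta_t(f)+\lambda\,\mathrm{FG}_t(f),\qquad Z_t=\sum_{f\in\mathcal F_t}\exp\Big(\sum_{s<t}X_s(f)\Big).$$
Then $p_t(f)=\exp(\sum_{s<t}X_s(f))/Z_t$ on $\mathcal F_t$, so $Z_{t+1}\le Z_t\,\mathbb E_{p_t}e^{X_t}$. The sequence starts at $|\mathcal F|$. It stays at least $1$, because $f_*$ survives and $X_t(f_*)=0$.

By (W1) and Lemma B.1, $|X_t|\le6c+\lambda\le1$ on $\mathcal F_t$. Therefore
$$-L\le\sum_t\log\mathbb E_{p_t}e^{X_t}\le\sum_t\mathbb E_{p_t}[X_t+X_t^2].$$
The good event and $(x+y+z)^2\le3(x^2+y^2+z^2)$ give
$$\sum_t\mathbb E_{p_t}X_t\le-G+4N+L+\lambda\sum_t\mathbb E_{p_t}\mathrm{FG}_t,\qquad\sum_t\mathbb E_{p_t}X_t^2\le6cG+12N+3\lambda^2\sum_tw_t^2.$$
By Lemma B.3, $16N\le96cG+160L$, and $102c<1/2$. Using $\lambda\le q_t$ and Lemma B.5, we obtain
$$\frac G2-\lambda\sum_t\mathbb E_{p_t}\mathrm{FG}_t\le162L+3\lambda\sum_tq_tw_t\lesssim L.\tag{B.3}$$

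*Step 2: Decoupling.* Suppose that $q_t<1$. The law of $a_t$ is a mixture of $\pi_t$, with weight at least $1-2q_t$, and a distribution on $\mathcal B_t$. Moreover,
$$\mathrm{Gap}_{f_*}(\pi_t)=\mathbb E_{f\sim p_t}[f(a_f)-f_*(a_f)]-\mathbb E_{p_t}\mathrm{FG}_t.$$
Lemma B.1 and Definition 3.1 with $\gamma=\bar\eta_t/(8\lambda)$ give
$$\mathbb E_t\mathrm{Gap}_{f_*}(a_t)\le6q_tw_t-\mathbb E_{p_t}\mathrm{FG}_t+\frac{\bar\eta_t}{8\lambda}\mathbb E_{\pi_t}h_{t,f_*}+\frac{2\lambda\,\mathrm{dc}_t}{\bar\eta_t}.\tag{B.4}$$
If $q_t=1$, Lemma B.1 gives the same inequality without the last two terms.

*Step 3: Summation.* By (B.2), Lemma E.1(c) and Lemma B.3,
$$\sum_{t:q_t<1}\bar\eta_t\mathbb E_{\pi_t}h_{t,f_*}\le4G+4L,\qquad\sum_{t:q_t<1}\bar\eta_tu_t\lesssim L.$$
When $q_t<1$ we have $\lambda\,\mathrm{dc}_t\le q_t$. The two cases in the definition of $\bar\eta_t$ then give
$$\frac{\lambda\,\mathrm{dc}_t}{\bar\eta_t}\le\frac{q_t(w_t+1/T)}c+\frac{\bar\eta_tu_t}\lambda.$$
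Sum (B.4), and apply these estimates, Lemma B.5 and (B.3):
$$\sum_t\mathbb E_t\mathrm{Gap}_{f_*}(a_t)\le\frac1\lambda\Big(\frac G2-\lambda\sum_t\mathbb E_{p_t}\mathrm{FG}_t\Big)+\mathcal O\Big(\frac L\lambda\Big)\lesssim\frac L\lambda.$$
Lemma E.1(b) transfers this bound to the realized gaps. ∎

*Proof of Theorem 5.1.* Lemmas B.6 and B.7 give $\mathrm{Regret}(T)\lesssim dL+\sqrt{L\Gamma}$. The definition of $q_t$ gives $dq_t\le2\min\{\mathrm{dc}_t,d\}$, which completes the proof. ∎

## C Proof of Theorem 5.5

If $d\ge T$, both bounds are trivial. If $\mathrm{dec}>d$, both follow from Theorem 5.1. We therefore assume $\mathrm{dec}\le d<T$. In part (a), replace $\bar\sigma_t^2$ by $\max\{\bar\sigma_t^2,1/T\}$, so that $\sum_t\bar\sigma_t^2\le2\Lambda$.

### C.1 The Algorithm

The two parts use the same algorithm with different parameters.

| | Probe rate $q$ | $\gamma_t$ | $k_t(s)$ |
|---|---|---|---|
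| (a) Revealed | $\mathrm{dec}/(4d)$ | $\bar\sigma_t^{-2}\sqrt{\mathrm{dec}\cdot\Lambda/L}$ | $1/(8\bar\sigma_t^2)$ |
| (b) Hidden | $\frac14\sqrt{\mathrm{dec}/d}$ | $\mathrm{dec}/(qw_t)$ | $s^{-1}\sqrt{L/\Lambda}$ |

**Probes.** Keep the updates and epochs of Algorithm 1, with $q_t=q$ and with $\eta_t=0$ outside probes. This is admissible. Apply Lemmas B.4–B.6 with $\rho_t=\bar\sigma_t$. With probability at least $1-1/T$,
$$f_*\in\mathcal F_t\ \text{ for all }t,\qquad q\sum_{t=1}^Tw_t\lesssim\sqrt{dq\Lambda L}+dL.\tag{C.1}$$

**Actions.** Maintain a second distribution $\omega_t$ on $\mathcal F$, initially uniform and never restarted. If $w_t=0$, play $b_t$ and leave $\omega_t$ unchanged. Such steps have no regret when $f_*\in\mathcal F_t$, and we omit them below.

Otherwise let $\bar f_t(a)$ be a median of $f(a)$ under $f\sim\omega_t$. Take $\xi_t$ from Definition 3.2, applied to $\bar f_t$ and $\gamma_t$. Set
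$$m_t=\min_{f\in\mathcal F_t}\mathrm{Gap}_f(\xi_t),\qquad\alpha_t=\min\{1,w_t/m_t\}.$$
Let $\xi_t'$ draw from $\xi_t$ with probability $\alpha_t$ and return $b_t$ otherwise. The agent

- probes with probability $q$;
- plays a uniform element of the set $S$ from Lemma A.2 with probability $qw_t$;
- draws from $\xi_t'$ with the remaining probability, which is at least $1/2$.

In this appendix, $\mu_t$ denotes the resulting law of $a_t$.

**Update.** Write $\|\cdot\|_\infty$ for the maximum norm on $\mathcal A_t$. Define
$$\kappa_t(f,g)=\min\big\{k_t(\|f-g\|_{\mu_t}),\ \|f-g\|_\infty^{-2}\big\},$$
with $\kappa_t(f,g)=0$ if $f$ and $g$ agree on $\mathcal A_t$. Let $\psi$ clip a real number to $[-1/2,1/2]$, and set
$$Y_t(g,f)=\kappa_t(f,g)\,\big(g(a_t)-f(a_t)\big)\Big(r_t-\frac{f(a_t)+g(a_t)}2\Big),$$
$$\omega_{t+1}(g)=\omega_t(g)\Big(1+\mathbb E_{f\sim\omega_t}\psi(Y_t(g,f))\Big).$$
Since $\psi(Y_t(g,f))$ is antisymmetric in $(g,f)$, $\omega_{t+1}$ is again a probability distribution.

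### C.2 Analysis

Let $s_t=\|\bar f_t-f_*\|_{\mu_t}$.

**Lemma C.1.** If $f_*\in\mathcal F_t$, then
$$\mathrm{Gap}_{f_*}(\mu_t)\le4qw_t+\frac{7\,\mathrm{dec}}{\gamma_t}+7\min\{w_t,2\gamma_ts_t^2\}.$$

*Proof.* Put $U=\mathrm{dec}/\gamma_t+\gamma_t\|\bar f_t-f_*\|_{\xi_t'}^2$. We first show that $\mathrm{Gap}_{f_*}(\xi_t')\le7\min\{w_t,U\}$. By Lemma B.1,
$$m_t\le\mathrm{Gap}_{f_*}(\xi_t)\le2m_t+2w_t.$$

If $m_t\le w_t$, then $\xi_t'=\xi_t$. Its gap is at most $4w_t$, and it is at most $U$ by Definition 3.2.

If $m_t>w_t$, then $\mathrm{Gap}_{f_*}(\xi_t')\le4\alpha_tm_t+3w_t=7w_t$. Also $\alpha_t\xi_t\le\xi_t'$, so
$$w_t=\alpha_tm_t\le\alpha_t\mathrm{Gap}_{f_*}(\xi_t)\le U.$$

Since $\mu_t\ge\xi_t'/2$, we have $U\le\mathrm{dec}/\gamma_t+2\gamma_ts_t^2$. The probes add at most $3qw_t$ to the gap, and the actions in $S$ add at most $qw_t$. ∎

**Lemma C.2.** Define $\phi_t(0)=0$ and, for $s>0$,
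$$\phi_t(s)=\min\Big\{s^2k_t(s),\ \frac{T^3s^2}2,\ \frac{qw_t}{2d}\Big\}.$$
Then $\mathbb E\sum_t\phi_t(s_t)\le128L$.

*Proof.* For every real $y$,
$$\log(1+\psi(y))\ge y-y^2.$$
This is standard for $|y|\le1/2$. Beyond either endpoint, the left side is constant and the right side decreases. Since $\omega_1(f_*)=1/|\mathcal F|$ and $\omega_{T+1}(f_*)\le1$, concavity of the logarithm gives
$$\sum_t\mathbb E_{f\sim\omega_t}\log\big(1+\psi(Y_t(f_*,f))\big)\le L.\tag{C.2}$$

Fix $f$, and write $\Delta=f_*-f$ and $\kappa=\kappa_t(f,f_*)$. Then
$$Y:=Y_t(f_*,f)=\frac\kappa2\Delta(a_t)^2+\kappa\Delta(a_t)\epsilon_t.$$
The noise has conditional mean zero and $\kappa\Delta(a_t)^2\le1$, so
$$\mathbb E_t[Y-Y^2]\ge\frac\kappa4\|\Delta\|_{\mu_t}^2-\kappa^2\|\Delta\|_{\mu_t}^2\bar\sigma_t^2.$$
In part (a), the subtracted term is at most $\kappa\|\Delta\|_{\mu_t}^2/8$. In part (b), it is at most $L\bar\sigma_t^2/\Lambda$, which sums to at most $L$. In both cases, taking expectations in (C.2) gives
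$$\mathbb E\sum_t\mathbb E_{f\sim\omega_t}\big[\kappa_t(f,f_*)\|f-f_*\|_{\mu_t}^2\big]\le8L.\tag{C.3}$$

By Lemma A.2,
$$\|\Delta\|_\infty^2\le T^{-3}+\frac{d}{qw_t}\|\Delta\|_{\mu_t}^2.$$
It follows that $\kappa\|\Delta\|_{\mu_t}^2\ge\phi_t(\|\Delta\|_{\mu_t})$.

It remains to pass to the median. Let $H=\{f:\|f-f_*\|_{\mu_t}<s_t/2\}$, and suppose that $\omega_t(H)>3/4$. For each action $a$, the functions with $|f(a)-f_*(a)|\ge|\bar f_t(a)-f_*(a)|$ have mass at least $1/2$. Those among them that lie in $H$ have mass at least $1/4$. Integrating over $a\sim\mu_t$ gives
$$\frac{s_t^2}4\le\mathbb E_{f\sim\omega_t}\big[\mathbb 1[f\in H]\,\|f-f_*\|_{\mu_t}^2\big]<\frac{s_t^2}4,$$
a contradiction. Thus $\omega_t(H)\le3/4$.

The function $\phi_t$ is nondecreasing and satisfies $\phi_t(s/2)\ge\phi_t(s)/4$. Hence
$$\mathbb E_{f\sim\omega_t}\phi_t(\|f-f_*\|_{\mu_t})\ge\frac{\phi_t(s_t)}{16}.$$
Combining this with (C.3) proves the lemma. ∎

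*Proof of Theorem 5.5.* The failure event in (C.1) contributes $\mathcal O(1)$ to the expected regret. By Lemma C.1,
$$\mathbb E[\mathrm{Regret}(T)]\lesssim\sqrt{dq\Lambda L}+dL+\mathbb E\sum_t\frac{\mathrm{dec}}{\gamma_t}+\mathbb E\sum_t\min\{w_t,2\gamma_ts_t^2\}.\tag{C.4}$$

*Part (a).* We have $\sum_t\mathrm{dec}/\gamma_t\le2\sqrt{\mathrm{dec}\cdot\Lambda L}$. Since $\bar\sigma_t^2\ge1/T$, the middle term of $\phi_t$ is redundant. Therefore
$$\min\{w_t,2\gamma_ts_t^2\}\le\Big(16\sqrt{\frac{\mathrm{dec}\cdot\Lambda}L}+\frac{2d}q\Big)\phi_t(s_t).$$
Apply Lemma C.2 and substitute $q=\mathrm{dec}/(4d)$ in (C.4).

*Part (b).* The sum $\sum_t\mathrm{dec}/\gamma_t=q\sum_tw_t$ is bounded by (C.1). The quantity $\min\{w_t,2\gamma_ts_t^2\}$ is at most $w_t$, and also at most the geometric mean $s_t\sqrt{2\,\mathrm{dec}/q}$.

If the middle term attains the minimum in $\phi_t(s_t)$, then $s_t\le T^{-3/2}$. Considering the three terms in turn gives
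$$\min\{w_t,2\gamma_ts_t^2\}\le\Big(\sqrt{\frac{2\,\mathrm{dec}\cdot\Lambda}{qL}}+\frac{2d}q\Big)\phi_t(s_t)+T^{-3/2}\sqrt{\frac{2\,\mathrm{dec}}q}.$$
By Lemma C.2, (C.4) and $\mathrm{dec}/q\le4d$,
$$\mathbb E[\mathrm{Regret}(T)]\lesssim\sqrt{dq\Lambda L}+\sqrt{\frac{\mathrm{dec}\cdot\Lambda L}q}+\frac{dL}q.$$
Substituting $q=\frac14\sqrt{\mathrm{dec}/d}$ completes the proof. ∎

## D Proof of Theorem 5.6

**Parameters.** Set
$$M=mk,\quad R=\sqrt{\frac{M\Lambda}{34}},\quad b=\frac kR,\quad w=\frac{mb^2}{16},\quad\sigma^2=\frac{Rw}{kM}=\frac1{16R},\quad n=\Big\lceil\frac Rw\Big\rceil.$$
The assumption on $\Lambda$ gives $R\ge2kM$. Hence $b\le1/2$, $\sigma\le1/4$, $w\le\sigma^2/2\le\sigma/8$ and $n\le2R/w$. Also,
$$kn\le\frac{32R^3}M\le\sqrt M\,\Lambda^{3/2}\le\Lambda^2\le T.$$

**The class.** There are $k$ contexts, each presented $n$ times. The remaining steps use a dummy context with one action and reward zero.

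Each $x\in[k]$ has one safe action, $M$ risky actions $i\in[M]$, and one informative action for each subset $S\subseteq[M]$. The class consists of $f_0$ and the functions $f_{x,i}$ for $(x,i)\in[k]\times[M]$. The function $f_{x,i}$ equals $f_0$ outside context $x$, and the values are as follows.

| | Safe action | Risky action $j$ | Informative action $S$ |
|---|---|---|---|
| $f_0$, at any context in $[k]$ | $1/2$ | $1/2-w$ | $0$ |
| $f_{x,i}$, at context $x$ | $1/2$ | $1/2-w+2w\,\mathbb 1[j=i]$ | $b\,\mathbb 1[i\in S]$ |

Safe rewards are deterministic. Risky rewards take the two values $1/2\pm\sigma$. Informative rewards are Bernoulli.

**Total variance.** Risky rewards have variance at most $\sigma^2$. Informative rewards have variance at most $b$ at one context and zero elsewhere. Taking $\bar\sigma_t=\max_a\sigma_t(a)$, every instance satisfies
$$\sum_t\bar\sigma_t^2\le kn\sigma^2+nb\le\frac{2R^2}M+\frac{32R^2}M=\Lambda.$$

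**Decoupling coefficient.** Every greedy action is safe or risky, so $\mathrm{dc}\le M+1$.

**Eluder dimension.** At each context-action pair, the class takes at most two values. In an eluder sequence at level $\alpha$, the two values at each point differ by more than $\alpha$. The pair of functions witnessing a point must therefore agree at all earlier points. Each point thus strictly refines the partition of $\mathcal F$ induced by the earlier ones, and $d_{\mathrm{elu}}\le|\mathcal F|-1=mk^2$.

**Decision-estimation constant.** Fix $x\in[k]$, $\bar f$ and $\gamma$. If $\gamma\le m$, any distribution satisfies Definition 3.2 with constant $m$.

Suppose that $\gamma>m$, and let $U$ be uniform on the informative actions. Two functions that differ at $x$ satisfy $\|f-g\|_U^2=b^2/2$. Let $\hat f\in\mathcal F$ be closest to $\bar f$ in this norm. By the triangle inequality, every $g$ that differs from $\hat f$ at $x$ has $\|g-\bar f\|_U^2\ge b^2/8$.

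Let $\xi$ draw from $U$ with probability $m/\gamma$ and return $a_{\hat f}$ otherwise. If $g$ agrees with $\hat f$ at $x$, then $\mathrm{Gap}_g(\xi)\le m/\gamma$. If not, then
$$\mathrm{Gap}_g(\xi)\le\frac m\gamma+2w=\frac m\gamma+\frac{mb^2}8\le\frac m\gamma+\gamma\|g-\bar f\|_\xi^2.$$
Hence $\mathrm{dec}\le m$.

**Regret.** Fix an algorithm, and let $\mathbb P_0$ and $\mathbb P_{x,i}$ be the laws of its history under $f_0$ and $f_{x,i}$. Let $n_{\mathrm r}$ and $n_{\mathrm{inf}}$ be the expected total numbers of risky and informative plays under $\mathbb P_0$. Its expected regret under $f_0$ is
$$R_0=wn_{\mathrm r}+n_{\mathrm{inf}}/2.$$
Since $R/40\ge\sqrt{M\Lambda}/240$, we may assume that $R_0\le R/40$.

The two reward distributions of a risky action correspond to Bernoulli parameters $1/2\mp u$, where $u=w/(2\sigma)\le1/16$. Their KL divergence is at most
$$\frac{4u^2}{1/4-u^2}\le\frac{5w^2}{\sigma^2}.$$
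For an informative action, the divergence from $f_0$ to $f_{x,i}$ is at most $-\log(1-b)\le2b$ at context $x$, and zero elsewhere. By the chain rule,
$$\frac1{kM}\sum_{x,i}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{x,i})\le\frac{5w^2}{\sigma^2}\cdot\frac{n_{\mathrm r}}{kM}+\frac{2b\,n_{\mathrm{inf}}}k=\frac{5wn_{\mathrm r}+2n_{\mathrm{inf}}}R\le\frac{5R_0}R\le\frac18.$$
By Pinsker's inequality, some $\mathbb P_{x,i}$ is within total variation distance $1/4$ of $\mathbb P_0$.

Let $\mathcal E$ be the event that action $i$ is played at least $n/2$ times at context $x$. Markov's inequality gives
$$\mathbb P_0(\mathcal E)\le\frac{2R_0}{wn}\le\frac1{20},$$
so $\mathbb P_{x,i}(\mathcal E)\le3/10$. Under $f_{x,i}$, every other action at $x$ has gap at least $w$. The expected regret is therefore at least
$$\frac7{10}\cdot\frac{wn}2\ge\frac R{40}.$$

Finally, suppose that $k=1$. The adversary can announce $\bar\sigma_t^2=\sigma^2+b$ at the single nondummy context, and zero at the dummy context, in every instance. This respects the budget and reveals nothing about $f_*$, so the same proof applies with revealed variances. ∎

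## E Auxiliary Lemmas

**Lemma E.1.** Let $(Y_t)$ be adapted to a filtration, and let $\bar Y_t$ be its conditional mean given the past. Each statement below holds for all $n$ simultaneously with probability at least $1-e^{-L}$.

(a) If $\bar Y_t=0$ and $|Y_t|\le1/2$, then $\sum_{t\le n}Y_t\le\sum_{t\le n}Y_t^2+L$.

(b) If $Y_t\in[0,B]$, then $\sum_{t\le n}Y_t\le2\sum_{t\le n}\bar Y_t+BL$.

(c) If $Y_t\in[0,1]$, then $\sum_{t\le n}\bar Y_t\le2\sum_{t\le n}Y_t+2L$.

*Proof.* We have $e^{y-y^2}\le1+y$ for $|y|\le1/2$. For $y\in[0,1]$, we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. In the three respective cases,
$$\exp\sum_{t\le n}(Y_t-Y_t^2),\qquad\exp\sum_{t\le n}\frac{Y_t-2\bar Y_t}B,\qquad\exp\sum_{t\le n}\Big(\frac{\bar Y_t}2-Y_t\Big)$$
are therefore nonnegative supermartingales starting at $1$. Ville's inequality gives the claims. ∎
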